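\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,bbm,booktabs}
\newtheorem{defi}{\sc Definition}
\newtheorem{theo}{\sc Theorem}
\newtheorem{lemm}{\sc Lemma}
\newtheorem{coro}{\sc Corollary}
\newtheorem{rema}{\sc Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vt}{\vartheta}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\arccot}{\operatorname{arccot}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\Tm}{T_{\mathrm{mix}}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\begin{center}
{\bf\large Tolerance-Based Auditing of Many Groups:\\ The Sharp Limit of Sensitivity Screening}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\noindent
{\bf Abstract }
An audit of many small groups may reveal that a fairness tolerance is violated before any violating group can be named.
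Under exact parity, the limit of such an early warning is the Ingster--Donoho--Jin detection boundary.
Under a tolerance, the unknown disparities of the compliant groups can conceal the violations.
We determine the limit in this setting for binary, bounded and normal performance metrics.
It is governed by one function $U$: the largest subharmonic function on the complex plane that lies below the classical boundary and vanishes on the tolerance interval.
A violating group with parameter $\vt$ contributes $e^{U(\vt)}$ to an additive index.
A constrained empirical likelihood test with finite-sample level detects every configuration whose index exceeds a polylogarithmic threshold, and violations with a small index can be concealed from every test.
This gives the exact exponent of the number of violating groups needed for detection.
In the normal model, we also show that tests calibrated at the tolerance boundary, including higher criticism, never improve on the exponent of Bonferroni's test.
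For weak violations they need polynomially more violating groups than the optimal test.

\medskip\noindent{\it AMS class}: 62G10, 62C20 (Primary), 31A05 (Secondary)

\noindent{\it Short title:} The Sharp Limit of Sensitivity Screening

\section{Introduction}

Fairness audits compare the performance of a prediction rule across subpopulations (Cherian and Cand\`es, 2024). When the subpopulations are intersections of several attributes, there are many of them and each contributes few observations. Their disparities are seldom exactly zero, so the relevant question is whether any disparity exceeds a tolerance $\epsilon_0$.

Tang, Xie and Zhu (2026) separate two purposes of such an audit. {\it Violation certification} declares that a particular group exceeds the tolerance. {\it Sensitivity screening} gives an early warning. For certification they calibrate a constrained empirical likelihood (CEL) test at the tolerance boundary, which makes it conservative inside the tolerance interval. For screening they propose split tests that are more sensitive but give up error control. In their experiment with 26 compliant groups, the frequency of a false alert reaches $0.90$ at nominal level $0.05$. Their work raises the question studied here: how sensitive can a screen be if its false alert probability is controlled over the whole tolerance region?

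We consider $K$ disjoint groups with disparities $\epsilon_1,\dots,\epsilon_K$, and the hypothesis
\begin{equation}\label{test}
H_0:\ 0\le\epsilon_j\le\epsilon_0\ \text{ for all } j
\quad\text{versus}\quad
H_1:\ \epsilon_j>\epsilon_0\ \text{ for some } j .
\end{equation}
Suppose that $K^{1-\beta}$ groups exceed the tolerance by $\sqrt{2r\log K}$ standard errors. If $\epsilon_0=0$ and the other groups are at exact parity, Ingster (1997) and Donoho and Jin (2004) showed in the normal model that detection is possible for $\beta<\beta_0(r)$ and impossible for $\beta>\beta_0(r)$, where
\begin{equation}\label{classical}
\beta_0(r)=\begin{cases}\frac12+r,& r\le\frac14,\\ \beta_B(r),& r\ge\frac14,\end{cases}
\qquad \beta_B(r)=1-(1-\sqrt r)_+^2 .
\end{equation}
Here $\beta_B$ is the boundary of Bonferroni's test. Cai and Wu (2014) extended this theory to general simple null hypotheses.

Less is known for composite nulls such as \eqref{test}. Blanchard, Carpentier and Gutzeit (2018) found the Euclidean separation rate of the orthant up to logarithmic factors, and Kania et al.\ (2025) studied separation rates when the tolerance is a norm ball. The closest result is due to Carpentier, Delattre, Roquain and Verzelen (2021). They showed that an extreme mean shared by $s\le K/2$ of $K$ normal variables can be estimated at the minimax rate $\log^2(K/s)/\log^{3/2}K$. In the present notation this corresponds to a boundary of order $r^{1/4}$. Because the boundary is an exponent, its order leaves the critical number of violating groups undetermined by a power of $K$.

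This article has three main results.
First, we characterize detectability for arbitrary mixtures of violation sizes, in finite samples. The characterization uses an additive index built from the solution of an obstacle problem in the complex plane. Its upper and lower bounds differ by a fixed power of $\log K$ for normal metrics, and of $n+\log K$ for binary or bounded metrics with $n$ observations per group. One test attains the upper bound without knowing the number or size of the violations.
Second, we obtain the exact detection boundary for \eqref{test} in the normal model. It equals $\beta_0(r)$ once $r\ge2/(4+\pi^2)$, however wide the tolerance interval is. For a one-sided tolerance and small $r$, it lies far below $\beta_0(r)$.
Third, we show that boundary calibration cannot improve on $\beta_B$, whereas the optimal boundary is strictly larger for every $0<r<1/4$. In this range screening is polynomially more sensitive than certification, at the same false alert probability.

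Several of our tools come from earlier work. Lower bounds by duality with an approximation problem go back to Lepski, Nemirovski and Spokoiny (1999), and Polyanskiy and Wu (2019) combined such duality with complex analysis. Brennan, Vinayak and Jamieson (2020) bounded the number of large effects by comparing the data with a set of mixtures. Our estimating function uses the Bergman kernel approximation of Demailly (1992). Our critical value uses the universal portfolio argument of Cover (1991), in the form given by Blum and Kalai (1999).

Section~\ref{sec-prelim} gives the models and defines the index. Section~\ref{sec-main} states the limits of certification and screening. Section~\ref{sec-boundary} evaluates the detection boundary, and Section~\ref{sec-conc} concludes. All proofs are in the Appendix.

\medskip\noindent{\bf Notation.}
We put $N=\log K$ and write complex numbers as $z=x+iy$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The letter $C$ denotes a positive absolute constant whose value may change.

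\section{Preliminaries}\label{sec-prelim}

Let $M$ be a performance metric and $\theta_P$ a reference value. The disparity of group $G_j$ is $\epsilon_j=\E[M\mid G_j]-\theta_P$. The following conditions are in force throughout.

\begin{itemize}
\item[(1)] There are $K\ge3$ disjoint groups with $n$ observations each. The observations are independent, and identically distributed within each group. The reference $\theta_P$ is known.
\item[(2)] One of two models holds.

{\it Binary model.} $M\in\{0,1\}$. The number of ones in group $j$ is $Z_j\sim\mathrm{Bin}(n,\vt_j)$, where $\vt_j=\theta_P+\epsilon_j\in\Theta=[0,1]$. The tolerance interval is $I=[\theta_P,\theta_P+\epsilon_0]\subset[0,1)$, with $\epsilon_0\ge1/n$. We put $L=n+N$.

{\it Normal model.} $M$ is normal within groups, with known variance $\sigma^2$. With $\hat\epsilon_j$ the sample disparity, $Z_j=\sqrt n(\hat\epsilon_j-\epsilon_0)/\sigma$ is normal with variance one and mean $\vt_j\in\Theta=\R$. The tolerance interval is $I=[-w,0]$, with $w=\sqrt n\epsilon_0/\sigma\ge1$. We also allow $w=\infty$, which is the one-sided null $\max_j\epsilon_j\le\epsilon_0$. We put $L=N$.
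\end{itemize}

In both models $Z_1,\dots,Z_K$ are sufficient. Let $b=\max I$. Then $H_0$ says that every $\vt_j$ lies in $I$, and group $j$ violates the tolerance if $\vt_j>b$.

\begin{rema}\rm
The binary model covers selection rates, error rates and predictive values with no distributional assumption. It also settles the problem for all metrics with values in $[0,1]$. Replacing each observation $M$ by a Bernoulli$(M)$ variable produces the binary model with the same disparities, so our upper bounds apply. Our lower bounds apply because binary metrics are a special case. For a fixed tolerance and a fixed violation size, the relevant group sizes are $n=O(\log K)$, and then $L=O(\log K)$.
\end{rema}

The density of $Z_j$ is $p_z(\xi)=\binom n\xi z^\xi(1-z)^{n-\xi}$ or $p_z(\xi)=\phi(\xi-z)$, evaluated at $z=\vt_j$. Both formulas are entire functions of $z$. Integrals in $\xi$ are taken with respect to counting or Lebesgue measure, and $\E_xg=\int gp_x$ for $x\in\Theta$.

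\begin{defi}\label{def}
The obstacle is
\[
V(z)=\inf_{\vt\in\operatorname{int}I}\ \min_{1\le a\le2}\ \frac1a\log\Big\{K\int|p_z|^a\,p_\vt^{1-a}\Big\},\qquad z\in\C .
\]
A subharmonic function $u$ on $\C$ is admissible if $u\le V$ on $\C$ and $u\le0$ on $I$. The screening potential and the screening index are
\[
U(z)=\sup\{u(z):u\text{ admissible}\},\qquad
S=\frac1K\sum_{j:\,\vt_j>b}e^{U(\vt_j)} .
\]
\end{defi}

The obstacle has a simple form. We have $|p_z|=e^{\Lambda(z)}p_{\rho(z)}$. In the normal model $\Lambda(z)=y^2/2$ and $\rho(z)=x$. In the binary model $\Lambda(z)=n\log(|z|+|1-z|)$ and $\rho(z)=|z|/(|z|+|1-z|)$. Consequently,
\begin{equation}\label{split}
V(z)=\Lambda(z)+V(\rho(z)),\qquad N/2\le V\le N\ \text{ on }\Theta ,
\end{equation}
where the bounds follow from Jensen's inequality and from the choice $a=1$. In the normal model, minimizing $N/a+(a-1)(x-\vt)^2/2$ gives
\begin{equation}\label{Vnormal}
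V(x+iy)=\frac{y^2}2+N\beta_0\Big(\frac{\dist(x,I)^2}{2N}\Big).
\end{equation}
Thus, on the real axis, $V$ is the classical boundary against the nearest acceptable disparity. The zero function is admissible, so $0\le U\le V$.

\begin{rema}\rm
To see why $U$ appears, consider a statistic $\sum_jg(Z_j)$. The function $f(z)=K\int gp_z$ is entire, so $\log|f|$ is subharmonic. If $|g|\le1$ and the null noise of the statistic is of order one, then $|f|$ is at most of order $e^V$. If the compliant groups are to move the mean of the statistic by only $O(1)$, then $f$, after centering, must be $O(1)$ on $I$. These are the two constraints in Definition~\ref{def}.
\end{rema}

\section{Tolerance-based auditing of many groups}\label{sec-main}

Section~\ref{sec-cert} finds the limit of procedures calibrated at the tolerance boundary. Section~\ref{sec-screen} constructs a screen that passes this limit and proves that it is optimal.

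\subsection{Violation certification and boundary calibration}\label{sec-cert}

Consider the normal model. Call a level-$\alpha$ test {\it boundary-calibrated} if it keeps level $\alpha$ whenever the $Z_j$ are independent with a common density whose ratio to $\phi$ is nonincreasing. Such a density is stochastically smaller than $\phi$. The class therefore contains every level-$\alpha$ test that is nondecreasing in each $Z_j$. Examples are the global tests obtained by applying the Bonferroni, Benjamini--Hochberg, Fisher or higher criticism method to the $p$-values $\bar\Phi(Z_j)$. It also contains the tests of Zhao, Small and Su (2019) and Ellis, Pecanka and Goeman (2020), which first discard large $p$-values.

\begin{theo}\label{th-lfp}
In the normal model, let $0<r\le1$, $t=\sqrt{2rN}$ and $\eta=\pi_1K^{\beta_B(r)}\le1/(8N)$. Draw the $\vt_j$ independently, equal to $t$ with probability $\pi_1$ and to $-1/\sqrt{2N}\in I$ otherwise. Then:
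\begin{enumerate}
\item[(i)] every boundary-calibrated level-$\alpha$ test rejects with probability at most $\alpha+\eta$;
\item[(ii)] every rule that names one group names a violating group with probability at most $5\eta$.
\end{enumerate}
\end{theo}

If $K^{1-\beta}$ groups have $\vt_j\ge t$ and $\beta<\beta_B(r)$, Bonferroni's procedure certifies one of them with probability tending to one. Hence $\beta_B$ is the exact limit of both certification and boundary-calibrated screening. Higher criticism loses its advantage when the compliant groups move inside the tolerance by a vanishing fraction of a standard error.

\subsection{Sensitivity screening with error control}\label{sec-screen}

\subsubsection{Mixture-constrained empirical likelihood}

In its dual form, empirical likelihood (Owen, 1988) maximizes a sum of terms $\log(1+g)$ over a family of estimating functions $g$. We apply this construction across groups, with each $Z_j$ as one observation.

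In the binary model, let $\mathcal F$ be the space of all real functions on $\{0,\dots,n\}$. In the normal model, put $m=\lceil N\rceil$. Let $\mathcal F$ consist of the functions that are polynomials of degree at most $16m$ on each interval $[k,k+1)$, $k=-8m,\dots,8m-1$, and are constant on each of the two remaining half-lines. The dimension $d$ of $\mathcal F$ is $n+1$ or $16m(16m+1)+2$. Define
\[
\mathcal H=\{g\in\mathcal F:\ |g|\le1,\ \ \E_\vt g\le0\ \text{ for all }\vt\in I\},
\qquad
\Tm=2\max_{g\in\mathcal H}\sum_{j=1}^K\log\{1+g(Z_j)\}.
\]
This is a concave maximization over a compact convex set. The mixture-constrained empirical likelihood (MEL) test rejects $H_0$ when
\[
\Tm>2\{d\log(K+1)+1+\log(1/\alpha)\}.
\]
The test does not require $U$ to be computed.

\begin{theo}[Level and power]\label{th-upper}
There is an absolute constant $C$ such that, in both models and for every $\alpha\in(0,1)$:
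\begin{enumerate}
\item[(i)] MEL rejects with probability at most $\alpha$ for every $(\vt_1,\dots,\vt_K)\in I^K$;
\item[(ii)] MEL rejects with probability at least $1-\alpha$ for every $(\vt_1,\dots,\vt_K)\in\Theta^K$ with $S\ge CL^C/\alpha$.
\end{enumerate}
\end{theo}

Part (ii) places no restriction on the groups that do not violate the tolerance. The estimating function behind it has a mean that is nearly constant on $I$. Unlike a boundary-calibrated statistic, it loses almost nothing when the compliant groups lie in the interior.

\subsubsection{Optimality}

The same index governs what no test can detect.

\begin{theo}[Concealment]\label{th-lower}
In either model, let $\nu$ be any distribution on $\Theta\cap(b,\infty)$, let $\pi_1>0$, and suppose that
\[
\eta=\pi_1\int e^{U}\,d\nu\le\frac14 .
\]
Then there are distributions $\mu$ and $\mu'$ on $I$ with the following property. The law of the data when the $\vt_j$ are drawn independently from $\mu$, and the law when they are drawn independently from $(1-\pi_1)\mu'+\pi_1\nu$, are within total variation distance $\sqrt{6\eta}$.
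\end{theo}

Under the second law, $\eta$ is the expected value of $S$, and every level-$\alpha$ test has power at most $\alpha+\sqrt{6\eta}$. Theorems~\ref{th-upper} and~\ref{th-lower} therefore match for every distribution of violation sizes, up to a factor $CL^C$.

For $t\in\Theta$ with $t>b$, let $s^*(t)$ be the least $s\in\{1,\dots,K\}$ such that some level-$\alpha$ test has power at least $1-\alpha$ whenever $s$ or more groups have $\vt_j\ge t$. If there is no such $s$, put $s^*(t)=K$.

\begin{coro}\label{co-number}
In both models, for $\alpha\le0.1$,
\[
\frac1{384}\,Ke^{-U(t)}\ \le\ s^*(t)\ \le\ \frac{CL^C}{\alpha}\,Ke^{-U(t)} .
\]
\end{coro}

\section{The detection boundary}\label{sec-boundary}

\subsection{Normal metrics}

Let $w=w_0\sqrt N$, with $w_0\in(0,\infty]$ fixed. By \eqref{Vnormal}, the function $U(\sqrt N z)/N$ does not depend on $K$. We may therefore define
\[
\beta^*(r)=U(\sqrt{2rN})/N .
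\]
An excess $\delta$ over the tolerance corresponds to $r=n\delta^2/(2\sigma^2\log K)$.

\begin{coro}\label{co-boundary}
Fix $r>0$ and $\beta\in(0,1)$. Test $H_0$ against the alternative that at least $K^{1-\beta}$ groups have $\vt_j\ge\sqrt{2rN}$, and let $K\to\infty$. If $\beta<\beta^*(r)$, both maximal error probabilities of MEL with $\alpha=1/N$ tend to zero. If $\beta>\beta^*(r)$, the sum of the two maximal error probabilities of any test is at least $1-o(1)$.
\end{coro}

The next result compares $\beta^*$ with the two curves in \eqref{classical}.

\begin{theo}\label{th-shape}
\begin{enumerate}
\item[(i)] For every $w_0$, we have $\beta^*(r)\le\beta_0(r)$, with equality when $r\ge2/(4+\pi^2)\approx0.144$.
\item[(ii)] For every $w_0$, we have $\beta^*(r)>\beta_B(r)$ when $0<r<1/4$.
\item[(iii)] Let $w_0=\infty$ and $\sqrt{2r}=\frac2\pi(1-\omega\cot\omega)$, where $0<\omega<\pi/2$. Then
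\[
0\ \le\ \beta^*(r)-\frac{\omega+(1-\omega\cot\omega)\cot\omega}{\pi}\ \le\ 0.07\tan\omega .
\]
In particular, $1.09\,r^{1/4}\le\beta^*(r)\le1.28\,r^{1/4}$ for all sufficiently small $r$.
\end{enumerate}
\end{theo}

For $r\ge1/4$, screening and certification have the same boundary. For $2/(4+\pi^2)\le r<1/4$, screening is strictly easier, and the unknown compliant disparities do not affect the exponent. For small $r$ and a one-sided tolerance, screening remains easier than certification but is much harder than under exact parity. Table~\ref{tab} illustrates these regimes.

\begin{table}[h]
\centering
\caption{The exponent $\kappa$ such that $K^{\kappa+o(1)}$ violating groups are needed for detection, with $w_0=\infty$. The intervals are the bounds of Theorem~\ref{th-shape}, rounded outward.}
\label{tab}
\small
\begin{tabular}{lccccc}
\toprule
$r$ & 0.001 & 0.01 & 0.05 & 0.15 & 0.25\\
\midrule
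Boundary calibration & 0.938 & 0.810 & 0.603 & 0.375 & 0.250\\
MEL (optimal) & [0.77, 0.81] & [0.60, 0.68] & [0.45, 0.57] & 0.350 & 0.250\\
Exact-parity null & 0.499 & 0.490 & 0.450 & 0.350 & 0.250\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Binary metrics}

For binary data, the group size imposes a limit that additional groups cannot remove. When $K$ is large, the potential reduces to the classical growth rate of Chebyshev polynomials.

\begin{coro}\label{co-binary}
In the binary model, $U(b+\delta)\le n\operatorname{arcosh}(1+2\delta/\epsilon_0)$ for $0<\delta\le1-b$, with equality when $K\ge(4/\epsilon_0)^{2n}$. Hence, for every $K$ and $\alpha\le0.1$,
\[
s^*(b+\delta)/K\ge\exp\{-n\operatorname{arcosh}(1+2\delta/\epsilon_0)\}/384 .
\]
\end{coro}

\section{Conclusion}\label{sec-conc}

In an audit of many groups, a screen can be more sensitive than certification while controlling false alerts over the whole tolerance region. The index $S$ measures how much sensitivity is available, and MEL attains it up to a factor $CL^C$. In the normal model, no boundary-calibrated test attains the optimal exponent for weak violations.

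The results have three limitations. First, they require disjoint groups and a known reference. Second, the critical value of MEL and the power of $L$ are conservative. The theorems identify exponents, and we have not studied performance at moderate $K$. Third, for $r<2/(4+\pi^2)$ the boundary is determined exactly by Definition~\ref{def}, but in closed form we have only the bounds of Theorem~\ref{th-shape}.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. {\it Electron. J. Statist.} 12, 3713--3735.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. {\it Mach. Learn.} 35, 193--205.

Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. {\it Proc. 37th International Conference on Machine Learning}.

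Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. {\it IEEE Trans. Inform. Theory} 60, 2217--2232.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. {\it Ann. Statist.} 49, 272--294.

Cherian, J. J. and Cand\`es, E. J. (2024). Statistical inference for fairness auditing. {\it J. Mach. Learn. Res.} 25(149), 1--49.

Cover, T. M. (1991). Universal portfolios. {\it Math. Finance} 1, 1--29.

Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. {\it J. Algebraic Geom.} 1, 361--409.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. {\it Ann. Statist.} 32, 962--994.

Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. {\it Biostatistics} 21, e65--e79.

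Fan, K. (1953). Minimax theorems. {\it Proc. Natl. Acad. Sci. USA} 39, 42--47.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. {\it Math. Methods Statist.} 6, 47--69.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv preprint.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} 113, 221--253.

Ohsawa, T. (1988). On the extension of $L^2$ holomorphic functions II. {\it Publ. Res. Inst. Math. Sci.} 24, 265--275.

Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. {\it Math. Z.} 195, 197--204.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. {\it Biometrika} 75, 237--249.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

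Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.

Tang, J., Xie, C. and Zhu, L. (2026). Tolerance-based fairness auditing: violation certification and sensitivity screening. arXiv:2610.01005.

Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. {\it J. Amer. Statist. Assoc.} 114, 1291--1304.
\par}

\appendix
\section{Technical proofs}

\subsection{Related lemmas}

We use two standard facts from potential theory (Ransford, 1995, Chapter~3). If a family of subharmonic functions is locally uniformly bounded above, the upper semicontinuous regularization of its supremum is subharmonic. For a subharmonic function that is bounded above, finitely many boundary points may be ignored in the maximum principle. We also use the following two results. The second is the one-variable case of a weighted form of the theorem of Ohsawa and Takegoshi (1987).

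\begin{lemm}[Fan, 1953]\label{le-fan}
Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. Suppose that $\Psi:X\times Y\to\R$ is concave and upper semicontinuous in its first argument and convex in its second. Then $\inf_Y\max_X\Psi=\max_X\inf_Y\Psi$.
\end{lemm}

\begin{lemm}[Ohsawa, 1988]\label{le-ot}
Let $u$ be subharmonic on $\C$, with $u(z_0)>-\infty$. There is an entire function $F$ with $F(z_0)=1$ and
\[
\int_\C|F(z)|^2e^{-u(z)}(1+|z-z_0|^2)^{-3/2}\,dx\,dy\le Ce^{-u(z_0)},
\]
where $C$ is an absolute constant.
\end{lemm}

For a segment $J=[c,c']$, define $\gamma_J\ge0$ by
\begin{equation}\label{green}
\cosh\gamma_J(z)=\frac{|z-c|+|z-c'|}{c'-c}.
\end{equation}
This is the Green function of $\C\setminus J$. It is subharmonic on $\C$, harmonic off $J$, zero on $J$, and equal to $\log|z|+O(1)$ at infinity.

\begin{lemm}\label{le-U}
In both models:
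\begin{enumerate}
\item[(a)] $V(z')\le V(z)+1$ whenever $|z'-z|\le1/(3L^2+|z|)$;
\item[(b)] $U$ is admissible, and $U(z)\le1$ whenever $\dist(z,I)\le1/(16L^3)$;
\item[(c)] $U$ is nondecreasing on $[b,\infty)$.
\end{enumerate}
\end{lemm}

\pf{Lemma~\ref{le-U}}
(a) We first show that $V$ is $L^2$-Lipschitz on $\Theta$. In the normal model this follows from \eqref{Vnormal}. In the binary model, $\int p_x^ap_\vt^{1-a}=Q^n$, where
\[
Q=x^a\vt^{1-a}+(1-x)^a(1-\vt)^{1-a}\ge1 .
\]
As a function of $\vt$, $Q$ is convex and is minimized at $\vt=x$. Hence $V=N/2$ on $I$, and for $x\ge b$ the infimum over $\vt$ is the value at $\vt=b$. For this value, $0\le a^{-1}\partial Q/\partial x\le1/b\le n$. Thus $V$ is $n^2$-Lipschitz on $[b,1]$. The argument to the left of $I$ is symmetric.

In both models $\rho$ is $1$-Lipschitz. The function $\Lambda$ is $2n$-Lipschitz in the binary model and equals $y^2/2$ in the normal model. By \eqref{split}, $V$ is continuous and (a) holds.

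(b) Let $u$ be admissible and let $D=\dist(z,I)\le1/(4L)$. Choose a segment $J\subset I$ of length $1/L$ that contains the point of $I$ nearest to $z$. The ellipse $\{\gamma_J\le1\}$ lies within distance $1/L$ of $J$, so $V\le2L$ on it by \eqref{split}. The maximum principle on $\{0<\gamma_J<1\}$ gives $u\le2L\gamma_J$ on the ellipse. By \eqref{green}, $1+\gamma_J(z)^2/2\le1+2LD$. Hence $z$ lies in the ellipse, and
\[
u(z)\le4L^{3/2}\sqrt D .
\]
This bound and the bound $u\le V$ pass to the upper semicontinuous regularization of $U$ near $I$ and on $\C$, respectively. The regularization is therefore admissible, so it equals $U$. The second claim follows from the same bound.

(c) For $0<c<1$, let $\tau(z)=b+c(z-b)$. There is a Markov kernel that sends $p_z$ to $p_{\tau(z)}$ for all $z\in\Theta$, and hence by analyticity for all $z\in\C$. In the binary model it replaces each observation, with probability $1-c$, by a Bernoulli$(b)$ variable. In the normal model it maps $Z$ to $cZ+\sqrt{1-c^2}\,Z'$, with $Z'$ an independent standard normal variable.

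Under $p_\vt$, the ratio $p_{\tau(z)}/p_{\tau(\vt)}$ is the conditional expectation of $p_z/p_\vt$ given the output of the kernel. Since $\tau$ maps $\operatorname{int}I$ into itself, Jensen's inequality gives $V(\tau(z))\le V(z)$. Thus $U\circ\tau$ is admissible, and $U(\tau(z))\le U(z)$. \done

\subsection{Construction of the estimating function}

The next lemma shows that the potential is nearly attained by the mean of an estimating function.

\begin{lemm}\label{le-psi}
There are a number $A=CL^C\ge1$ and a function $\psi$, with $\psi,\psi^2\in\mathcal F$, such that:
\begin{enumerate}
\item[(i)] $|\psi|\le AK$, and $\E_x\psi\ge-A$ for all $x\in\Theta$;
\item[(ii)] $\E_\vt\psi\le A$ and $\E_\vt\psi^2\le A^2K$ for all $\vt\in I$;
\item[(iii)] $\E_x\psi\ge e^{U(x)}/A-A$ for all $x\in\Theta$ with $x>b$.
\end{enumerate}
\end{lemm}

\pf{Lemma~\ref{le-psi}}
In this proof $A$ denotes a quantity of the form $CL^C$ that may increase from line to line. Put $m=\lceil N\rceil\ge2$ and $\lambda=1-1/(2m)$.

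{\it Step 1: an entire function that is nonnegative on $\R$.}
Consider the Hilbert space of entire functions with
\[
\|F\|^2=\int_\C|F|^2e^{-\lambda U}(1+|z|^2)^{-3/2}\,dx\,dy<\infty .
\]
Let $(e_k)$ be an orthonormal basis, and set
\[
B(z)=\sum_k|e_k(z)|^2=\sup_{\|F\|\le1}|F(z)|^2,\qquad
f_0(z)=\sum_ke_k(z)\overline{e_k(\bar z)} .
\]
The submean inequality for $|F|^2$ on a disc of radius $\varrho\le1$ gives
\[
B(z)\le C\varrho^{-2}(1+|z|)^3\exp\Big\{\lambda\max_{|z'-z|\le\varrho}U(z')\Big\}.
\]
In particular, $B$ is locally bounded. Hence $f_0$ is entire, $f_0=B\ge0$ on $\R$, and $|f_0(z)|^2\le B(z)B(\bar z)$. Note that $V(\bar z)=V(z)$. Taking for $\varrho$ the radii in Lemma~\ref{le-U}(a) and (b), we obtain
\begin{equation}\label{f0up}
|f_0(z)|\le A(1+|z|)^5e^{\lambda V(z)}\quad(z\in\C),\qquad
f_0(\vt)\le A(1+|\vt|)^3\quad(\vt\in I).
\end{equation}
For $t\in\Theta$, apply Lemma~\ref{le-ot} with $u=\lambda U$ and $z_0=t$. Since $1+|z-t|^2\le2(1+t^2)(1+|z|^2)$, the resulting $F$ has $\|F\|^2\le C(1+|t|)^3e^{-\lambda U(t)}$. Also $\lambda U(t)\ge U(t)-1/2$, because $U(t)\le N$. Therefore
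\begin{equation}\label{f0low}
f_0(t)\ge C^{-1}(1+|t|)^{-3}e^{U(t)}\qquad(t\in\Theta).
\end{equation}

{\it Step 2: the binary model.}
Here $\lambda U\le N+n\log(1+2|z|)$. Every $F$ in the space thus satisfies $\int|F|^2(1+|z|)^{-n-3}\,dx\,dy<\infty$. Monomials are orthogonal for this radial weight, so $F$ is a polynomial with $2\deg F<n+1$. Hence $f_0$ is a real polynomial of degree at most $n$. We define $\psi$ by its Bernstein expansion $f_0(z)=\sum_{k=0}^n\psi(k)p_z(k)$. Then $\E_x\psi=f_0(x)$, and all the claims about $\E_x\psi$ follow from \eqref{f0up}, \eqref{f0low} and $f_0\ge0$.

We next show that $|f_0|\le Ae^V$ on all of $\C$. For $|z|\le2L^2$ this is \eqref{f0up}. On $|z|\ge2L^2$ we have $|\rho(z)-1/2|\le1/(4L^2)$ and $\Lambda(z)-n\log|z|=n\log(1+|1-1/z|)$. Since $V$ is $L^2$-Lipschitz on $[0,1]$, the function $V(z)-n\log|z|$ varies by at most $2$ on this region. The maximum principle for $f_0(z)/z^n$, which is holomorphic at infinity, extends the bound.

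For $x\in(0,1)$ and $|\omega|<\pi$, put $z_\omega=xe^{i\omega}/(1-x+xe^{i\omega})$. Then $\rho(z_\omega)=x$ and $e^{\Lambda(z_\omega)}=|1-x+xe^{i\omega}|^{-n}$, so
\[
\Big|\sum_k\psi(k)p_x(k)e^{ik\omega}\Big|=|f_0(z_\omega)|\,|1-x+xe^{i\omega}|^n\le Ae^{V(x)} .
\]
Taking Fourier coefficients, and using continuity at $x=0$ and $x=1$, we get
\begin{equation}\label{inv}
|\psi(k)|\,p_x(k)\le Ae^{V(x)}\qquad(0\le x\le1).
\end{equation}
Since $k$ is a mode of $p_{k/n}$, we have $p_{k/n}(k)\ge1/(n+1)$. The choice $x=k/n$ therefore gives $|\psi|\le AK$.

For $\vt\in\operatorname{int}I$, choose $x\in[0,1]$ so that $x^2/\vt$ and $(1-x)^2/(1-\vt)$ are in the ratio $k:(n-k)$. Then $p_x^2/p_\vt=\chi\,p_{k/n}$, where $\chi=\int p_x^2/p_\vt$, and $e^{2V(x)}\le K\chi$. Squaring \eqref{inv} gives $\psi(k)^2p_\vt(k)\le(n+1)A^2K$. Summing over $k$ proves the second-moment bound on $\operatorname{int}I$, and by continuity on $I$.

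{\it Step 3: inversion in the normal model.}
Let $\sinc\zeta=(\sin\zeta)/\zeta$ and
\[
f(z)=f_0(z)\,\{\sinc(z/(4m))\}^{6m}.
\]
Then $f\ge0$ on $\R$. We have $|\sinc\zeta|\le e^{(\operatorname{Im}\zeta)^2/2}\min(1,1/|\zeta|)$ and $\lambda V(z)\le V(x)+y^2/2-y^2/(4m)$. Five of the $6m$ factors absorb the polynomial growth in \eqref{f0up}, and $6m-5\ge3m$. Hence $f\le A$ on $I$, and
\begin{equation}\label{fup}
|f(z)|\le A\exp\Big\{V(x)+\frac{y^2}2-\frac{y^2}{16m}\Big\}\min\Big(1,\frac{4m}{|z|}\Big)^{3m}.
\end{equation}
For real $x$ with $|x|\le3\sqrt m$, the sinc factor is at least $1-x^2/(16m)\ge7/16$. By \eqref{f0low},
\begin{equation}\label{flow}
f(x)\ge e^{U(x)}/A\qquad(0\le x\le3\sqrt m).
\end{equation}

For $\xi\in\C$, define
\[
\hat f(\xi)=\frac1{\sqrt{2\pi}}\int_\R f(x+iy)\,e^{(x+iy-\xi)^2/2}\,dy .
\]
By \eqref{fup} and Cauchy's theorem, this is an entire function of $\xi$ that does not depend on the choice of $x\in\R$. For real $\xi$, the choice $x=\xi$ gives $\hat f(\xi)=\int f(\xi+iy)\phi(y)\,dy$, which is real. The mean value property then yields, for real $t$,
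\[
\E_t\hat f=\iint f(t+x+iy)\phi(x)\phi(y)\,dx\,dy=f(t),
\]
where the double integral converges absolutely by \eqref{fup}. Inserting \eqref{fup} into the definition of $\hat f$ gives, for $\xi=\xi_1+i\xi_2$ and every real $x$,
\begin{equation}\label{fhat}
|\hat f(\xi)|\le A\exp\Big\{V(x)+\frac{(x-\xi_1)^2}2+4m\xi_2^2\Big\}\min\Big(1,\frac{4m}{|x|}\Big)^{3m}.
\end{equation}
With $x=\xi_1$ we obtain three bounds: $|\hat f|\le AK$ on $\R$; $|\hat f(\xi)|\le AK2^{-3m}\le A$ for real $|\xi|\ge8m$; and $|\hat f|\le Ae^{5m}$ on the strip $|\xi_2|\le1$. For real $\xi$ and $\vt\in I$, take instead $x=(\xi+\vt)/2$. Then $V(x)\le N/2+(\xi-\vt)^2/8$, so
\begin{equation}\label{second}
\hat f(\xi)^2\,\phi(\xi-\vt)\le A^2K .
\end{equation}

{\it Step 4: approximation in the normal model.}
On each $[k,k+1)\subset[-8m,8m)$, let $\tilde f$ be the Taylor polynomial of $\hat f$ of degree $8m$ at the midpoint. Put $\tilde f=0$ outside $[-8m,8m)$. Cauchy's estimates on discs of radius one bound the Taylor remainder by $Ae^{5m}2^{-8m}\le A$. Hence $|\tilde f-\hat f|\le A$ on $\R$. It follows that $|\tilde f|\le AK$ and $|\E_x\tilde f-f(x)|\le A$ for all real $x$. Integrating \eqref{second} over $[-8m,8m]$ gives $\E_\vt\tilde f^2\le A^2K$ on $I$.

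Finally, let $k_0=\lceil\sqrt{2N}\rceil\le3\sqrt m$ and $\psi=\tilde f+K\mathbbm 1_{[k_0,\infty)}$. Both $\psi$ and $\psi^2$ belong to $\mathcal F$. The added term is nonnegative. For $\vt\le0$ its mean is at most $1$ and its second moment is at most $K$, which proves (i) and (ii). For $x\ge k_0$ its mean is at least $K/2\ge e^{U(x)}/2$. Together with \eqref{flow}, this proves (iii). \done

\subsection{Proofs of the theorems and corollaries in Sections~\ref{sec-main} and~\ref{sec-boundary}}

\pf{Theorem~\ref{th-lfp}}
Let $\tau=\sqrt{2N}$, so that $t\le\tau$ and $\eta=\pi_1e^{t\tau-t^2/2}$. The marginal density of $Z_j$ is $(\ell_0+\ell_1)\phi$, where
\[
\ell_0(\xi)=(1-\pi_1)e^{-\xi/\tau-1/(2\tau^2)},\qquad \ell_1(\xi)=\pi_1e^{t\xi-t^2/2}.
\]
The ratio $\ell_1/\ell_0$ is increasing. Since $\pi_1\le\eta\le1/8$ and $\tau^2\ge2$,
\begin{equation}\label{odds}
\ell_1(\xi)/\ell_0(\xi)\le\tfrac87e^{5/4}\eta\le4\eta\qquad(\xi\le\tau).
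\end{equation}
Let $E$ be the event that no violating group has $Z_j>\tau$. Then $\mathbb P(E^c)\le K\pi_1\bar\Phi(\tau-t)\le\eta/2$.

Given $E$, the $Z_j$ are independent with density proportional to $(\ell_0+\ell_1\mathbbm 1_{(-\infty,\tau]})\phi$. On $(-\infty,\tau)$ the first factor has derivative
\[
-\ell_0/\tau+t\ell_1\le(\ell_0/\tau)(4\eta\tau^2-1)\le0 .
\]
It jumps down at $\tau$ and decreases afterwards. A boundary-calibrated test therefore rejects with conditional probability at most $\alpha$, which proves (i).

By \eqref{odds}, a group with $Z_j\le\tau$ has posterior probability at most $4\eta$ of violating the tolerance. The named group is thus violating with probability at most $4\eta+\mathbb P(E^c)$, which proves (ii). \done

\pf{Theorem~\ref{th-upper}}
(i) The set $\mathcal H$ is compact and convex, and it contains a neighborhood in $\mathcal F$ of the constant $-1/2$. Let $W(g)=\prod_j\{1+g(Z_j)\}$, and let $\bar W$ be its average under the uniform distribution on $\mathcal H$. Under $H_0$, independence gives $\E W(g)\le1$ for every $g\in\mathcal H$. Hence $\E\bar W\le1$.

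Let $g^*$ maximize $W$. The functions $g=(Kg^*+g')/(K+1)$, with $g'\in\mathcal H$, fill a fraction $(K+1)^{-d}$ of $\mathcal H$. Each satisfies $1+g\ge K(1+g^*)/(K+1)$, so $W(g)\ge W(g^*)/e$. Therefore $e^{\Tm/2}\le e(K+1)^d\bar W$, and Markov's inequality proves (i).

(ii) Take $\psi$ and $A$ from Lemma~\ref{le-psi}. Put $h=\psi/(8AK)$, so that $|h|\le1/8$, and define $g\in\mathcal F$ by
\[
1+g=\frac{1+h+2h^2}{1+3/K}.
\]
On $I$ we have $\E_\vt h\le1/K$ and $\E_\vt h^2\le1/K$. Hence $g\in\mathcal H$. Since $\log(1+s+2s^2)\ge s+s^2$ for $|s|\le1/8$,
\[
\Tm/2\ge Y-3,\qquad Y=\sum_j\{h(Z_j)+h(Z_j)^2\}.
\]
Let $\Sigma=\sum_j\E_{\vt_j}h^2$. Parts (i) and (iii) of Lemma~\ref{le-psi} give $\E Y\ge S/(8A^2)-1+\Sigma$. Also $\operatorname{Var}Y\le2\Sigma$. By Chebyshev's inequality, with probability at least $1-\alpha$,
\[
\frac{\Tm}2\ge\frac S{8A^2}-4+\Sigma-\sqrt{2\Sigma/\alpha}\ge\frac S{8A^2}-4-\frac1{2\alpha}.
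\]
Since $d\log(K+1)\le CL^3$, the test rejects on this event when $S\ge CL^C/\alpha$ with $C$ large enough. \done

\pf{Theorem~\ref{th-lower}}
Since $U\ge0$, we have $\pi_1\le1/4$. For a distribution $\mu$, write $p_\mu=\int p_\vt\,d\mu(\vt)$. For a triple $\boldsymbol\mu=(\mu_0,\mu_1,\mu_2)$ of finitely supported distributions on $I$, set
\[
P=\tfrac12p_{\mu_0}+\tfrac12p_{\mu_2},\qquad
Q=\tfrac12p_{\mu_0}+(\tfrac12-\pi_1)p_{\mu_1}+\pi_1p_\nu .
\]
These are the densities of one $Z_j$ under two laws of the required form. For measurable $g$ with $|g|\le1$, define
\[
\Psi(g,\boldsymbol\mu)=K\int g\,(Q-P)-\frac K2\int g^2p_{\mu_0}.
\]
The unit ball of $L^\infty$ is weak$^*$ compact. The function $\Psi$ is affine in $\boldsymbol\mu$. It is concave and weak$^*$ upper semicontinuous in $g$, because $\int g^2p_{\mu_0}=\sup_{|h|\le1}\int(2gh-h^2)p_{\mu_0}$. Thus Lemma~\ref{le-fan} applies.

Fix $g$. Let $f(z)=K\int gp_z$, which is entire, and put
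\[
f_*=\inf_If,\qquad \Delta=\sup_If-f_*,\qquad q=K\sup_{\vt\in I}\E_\vt g^2 .
\]
Minimizing over the three distributions separately gives
\begin{equation}\label{dual}
\inf_{\boldsymbol\mu}\Psi(g,\boldsymbol\mu)=\pi_1\int(f-f_*)\,d\nu-\frac\Delta2-\frac q2 .
\end{equation}
Let $\vt\in\operatorname{int}I$ and $a\in[1,2]$. The exponent conjugate to $a$ is at least $2$, and $|g|\le1$. H\"older's inequality therefore gives
\[
|f(z)|\le K\Big(\frac qK\Big)^{1-1/a}\Big\{\int|p_z|^ap_\vt^{1-a}\Big\}^{1/a}
\le(1+q)\Big\{K\int|p_z|^ap_\vt^{1-a}\Big\}^{1/a}.
\]
Hence $|f|\le(1+q)e^V$. Also $|f_*|\le\sqrt{Kq}\le(1+q)e^V$, by \eqref{split}. On $I$ we have $0\le f-f_*\le\Delta$. It follows that $\log|f-f_*|-\log(2+2q+\Delta)$ is admissible, unless $f$ is constant. In either case,
\[
|f-f_*|\le(2+2q+\Delta)e^U .
\]
Since $\eta\le1/4$, the right side of \eqref{dual} is at most $\eta(2+2q+\Delta)-\Delta/2-q/2\le2\eta$.

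By Lemma~\ref{le-fan}, some $\boldsymbol\mu$ satisfies $\max_g\Psi(g,\boldsymbol\mu)\le3\eta$. Take $g=(Q-P)/(Q+P)$, with $0/0=0$. Since $p_{\mu_0}\le P+Q$,
\[
3\eta\ge\frac K2\int\frac{(Q-P)^2}{Q+P}\ge\frac K2\int(\sqrt Q-\sqrt P)^2 .
\]
The squared Hellinger distance $\int(\sqrt Q-\sqrt P)^2$ is subadditive over products and dominates the squared total variation distance. Hence the total variation distance between the $K$-fold products of $P$ and $Q$ is at most $\sqrt{6\eta}$. By sufficiency, the same bound holds for the full data. \done

\pf{Corollary~\ref{co-number}}
If $s$ groups have $\vt_j\ge t$, then $S\ge se^{U(t)}/K$ by Lemma~\ref{le-U}(c). Theorem~\ref{th-upper} gives the upper bound. Rounding $s$ to an integer costs at most a factor of two, because $Ke^{-U(t)}\ge1$.

For the lower bound, let $\pi_1=e^{-U(t)}/24$. If $K\pi_1<16$, then $s^*(t)\ge1>Ke^{-U(t)}/384$. Otherwise apply Theorem~\ref{th-lower} with $\nu$ the point mass at $t$. Every level-$\alpha$ test rejects with probability at most $0.1+0.5$ under the second law. By Chebyshev's inequality, that law produces at least $K\pi_1/2$ violating groups with probability at least $3/4$. A test with power $0.9$ against all such configurations would reject with probability at least $0.675$, which is impossible. Hence $s^*(t)>K\pi_1/2$. \done

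\pf{Corollary~\ref{co-boundary}}
If $\beta<\beta^*(r)$, then $S\ge K^{\beta^*(r)-\beta}$ under the alternative, by Lemma~\ref{le-U}(c). This eventually exceeds every fixed power of $N$, so Theorem~\ref{th-upper} applies. If $\beta>\beta^*(r)$, use Theorem~\ref{th-lower} with $\pi_1=2K^{-\beta}$ and $\nu$ the point mass at $\sqrt{2rN}$. Then $\eta\to0$, and there are at least $K^{1-\beta}$ violating groups with probability tending to one. \done

\pf{Theorem~\ref{th-shape}}
In this proof $U$ and $V$ denote the rescaled functions $U(\sqrt Nz)/N$ and $V(\sqrt Nz)/N$. Thus $\beta^*(r)=U(\sqrt{2r})$. The inequality $\beta^*\le\beta_0$ is $U\le V$. Decreasing $w_0$ enlarges the admissible class, so it suffices to prove the remaining claims for $w_0=\infty$. In that case $I=(-\infty,0]$ and $V(z)=y^2/2+\beta_0(x_+^2/2)$.

{\it Step 1: a simpler obstacle.}
We use the hodograph method to construct a subharmonic function below $(1+y^2)/2$. For $\operatorname{Re}\zeta>0$, let
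\[
\mathcal Z(\zeta)=\frac2\pi(1-\zeta\arccot\zeta)=\frac2\pi\int_0^1\frac{s^2\,ds}{\zeta^2+s^2},
\qquad
\Xi(\zeta)=\frac{\zeta+(1-\zeta^2)\arccot\zeta}{\pi}.
\]
Differentiation gives $\Xi'=\zeta\mathcal Z'$. On the positive axis $-1<\mathcal Z'<0$, and $\mathcal Z$ decreases from $2/\pi$ to $0$. Put $X(y)=\frac2\pi(1-y\artanh y)$. The boundary values on the negative imaginary axis are
\[
\begin{array}{lll}
\mathcal Z(-is)=X(s)+is, & \operatorname{Re}\Xi(-is)=(1+s^2)/2, & 0\le s<1,\\[3pt]
\mathcal Z(-is)=\frac2\pi\{1-s\artanh(1/s)\}, & \operatorname{Re}\Xi(-is)=0, & s>1 .
\end{array}
\]
In the second line $\mathcal Z$ increases from $-\infty$ to $0$. Both $\mathcal Z$ and $\Xi$ vanish at infinity.

The integral formula shows that $\mathcal Z$ maps the open fourth quadrant into the upper half-plane. On the Riemann sphere, it maps the boundary of the quadrant continuously and bijectively onto the boundary of $\{0<y<1,\ x<X(y)\}$. By the argument principle, it maps the quadrant conformally onto this region. By reflection, $\mathcal Z$ maps the right half-plane conformally onto
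\[
\Omega=\{|y|<1,\ x<X(y)\}\setminus I .
\]

Define $v(\mathcal Z(\zeta))=\operatorname{Re}\Xi(\zeta)$ on $\Omega$, $v=0$ on $I$, and $v=(1+y^2)/2$ elsewhere. Then $v$ is continuous, and $v_x-iv_y=\zeta$ on $\Omega$. On the curve $x=X(y)$ the gradient is $(0,y)$ from both sides. Hence $v$ is subharmonic off $I$. In $\Omega$ we have $v_x>0$ and $yv_y\ge0$, so
\[
0\le v\le(1+y^2)/2 .
\]
The submean inequality therefore holds at the points of $I$ as well, and $v$ is subharmonic on $\C$. On the real axis, $v''=1/\mathcal Z'<-1$ on $(0,2/\pi)$, and $v=1/2$ on $[2/\pi,\infty)$.

{\it Step 2: lower bounds.}
The function
\[
u_B(z)=y^2/2+1-(\sqrt2-x)_+^2/2
\]
is admissible. It equals $V$ when $x\ge1/\sqrt2$, and $u_B(\sqrt{2r})=\beta_B(r)$. For $0\le c<1/\sqrt2$, put
\[
u_c(z)=cx+(1-c^2)\,v\big(z/\sqrt{1-c^2}\big).
\]
This function is subharmonic, is nonpositive on $I$, and satisfies $u_c\le cx+(1-c^2+y^2)/2$. Hence $u_c\le V$ when $x\le1/\sqrt2$, and $u_c<u_B$ near the line $x=1/\sqrt2$. The function equal to $\max(u_c,u_B)$ to the left of this line, and to $u_B$ elsewhere, is therefore admissible. We conclude that $U\ge u_B$ everywhere and $U\ge u_c$ on $[0,1/\sqrt2]$.

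Let $x_0=2/\sqrt{4+\pi^2}$. If $x_0\le x<1/\sqrt2$, then $x/\sqrt{1-x^2}\ge2/\pi$. The choice $c=x$ gives $U(x)\ge(1+x^2)/2=V(x)$. If $x\ge1/\sqrt2$, then $U(x)\ge u_B(x)=V(x)$. This proves (i), and also (ii) for $r\ge x_0^2/2$.

Now take $c=x_0$. On $[0,x_0]$ the difference $u_c-u_B$ is concave, because $u_c''<-1=u_B''$ on $(0,x_0)$. It vanishes at $0$ and is positive at $x_0$. It is therefore positive on $(0,x_0]$, which completes (ii). The lower bound in (iii) is the case $c=0$, evaluated at $\zeta=\cot\omega$.

{\it Step 3: the upper bound in (iii).}
The function $(U-v)\circ\mathcal Z$ is subharmonic and bounded on the right half-plane. Its upper limit at $-is$ is at most $0$ when $|s|>1$. When $|s|<1$, it is at most
\[
X(s)_+^2/2\le2\pi^{-2}(1-s^2)^2 .
\]
At a real point $\zeta>0$, the Poisson kernel of the half-plane is at most $1/(\pi\zeta)$. Therefore
\[
(U-v)(\mathcal Z(\zeta))\le\frac2{\pi^3\zeta}\int_{-1}^1(1-s^2)^2\,ds=\frac{32}{15\pi^3\zeta}<\frac{0.07}\zeta .
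\]
Setting $\zeta=\cot\omega$ gives the upper bound. As $\omega\to0$, we have $\sqrt{2r}\sim2\omega^2/(3\pi)$ and $v(\sqrt{2r})\sim4\omega/(3\pi)$, which gives the last statement. \done

\pf{Corollary~\ref{co-binary}}
The function $U-n\gamma_I$ is subharmonic off $I$, is bounded above by \eqref{split}, and has nonpositive upper limits on $I$. The maximum principle gives $U\le n\gamma_I$. By \eqref{green}, $\cosh\gamma_I(b+\delta)=1+2\delta/\epsilon_0$.

Conversely, \eqref{green} implies $e^{\gamma_I(z)}\le(4/\epsilon_0)(|z|+|1-z|)$. If $K\ge(4/\epsilon_0)^{2n}$, then $n\gamma_I\le N/2+\Lambda\le V$. Thus $n\gamma_I$ is admissible and equality holds. The final claim follows from Corollary~\ref{co-number}. \done

\end{document}
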